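# The Limits of PAC-Bayesian Margin Bounds for Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian margin bounds for convolutional networks have two puzzling features: they fail to improve on parameter counting, and they barely change when weight sharing is removed. We show that both features can be forced on every PAC-Bayes bound, whatever its prior and posterior. Consider spectrally normalized ReLU networks with $P$ weights that separate two Gaussian classes of $N\times N$ images with margin $\gamma$. Over a wide range of parameters and up to logarithms, the best possible PAC-Bayes bound needs $\min\{P,N^2/\gamma^2\}$ samples in the worst case, while a Rademacher margin bound needs only $P/\gamma^2$. For some four-layer networks with $3\times3$ filters, weight sharing lowers the sample size at which all large-margin networks generalize from $\Omega(N)$ to $O(\log^3N)$. The best PAC-Bayes bound needs $\Theta(N)$ samples with or without sharing. Priors that depend on the data distribution still leave an exponential gap.

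## 1 Introduction

The PAC-Bayes framework turns the stability of a network under weight noise into a generalization guarantee. Neyshabur et al. (2018) used it to derive a spectrally normalized margin bound for fully connected networks. Pitas et al. (2018) adapted their argument to convolutions by estimating the spectral norm of structured noise, and gained orders of magnitude.

Pitas et al. also reported two anomalies. On trained networks their bound remained worse than parameter counting. Moreover, their noise estimates were the same for convolutional layers and for *convolutional-like* layers, which have the same connections but no weight sharing (see also Pitas et al., 2019). Both anomalies might be artifacts of the isotropic Gaussian prior, or of a perturbation analysis that multiplies worst-case norms. A better prior or posterior would then remove them.

We show that in the worst case no choice does. We optimize over all priors and posteriors, on arbitrary classifiers, and determine up to logarithms how many samples the resulting bound needs. The answer is the smaller of two elementary quantities. One is the parameter count, which ignores the margin. The other is the margin bound for linear classifiers, which ignores the architecture. Generalization benefits from both at once, and PAC-Bayes cannot combine them.

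**Contributions.**

- We determine the best PAC-Bayes bound for convolutional and convolutional-like networks on two-class Gaussian tasks. Once $P\ge N^2\log^2N/\gamma^2$, the two agree up to an absolute constant.
- We show that a distribution-free Rademacher bound can need exponentially fewer samples on the same tasks, and that this gain disappears without weight sharing.
- We treat distribution-dependent priors, and hence mutual information bounds, for every learning algorithm. When $P\le N^2/\gamma^2$, they need $P/\gamma$ samples up to logarithms, and this is attained.

**Other related work.** Upper bounds for convolutional and sparse networks include Arora et al. (2018), Long & Sedghi (2020), Vardi et al. (2022) and Galanti et al. (2023). Lahoti et al. (2024) separate shared from unshared architectures for equivariant training algorithms.

The closest limitation result is that of Livni & Moran (2020). For thresholds on $M$ points, with no margin assumption, they show that PAC-Bayes needs $\Omega(\log^*M)$ samples. Nagarajan & Kolter (2019) give examples where uniform convergence fails, and derandomized PAC-Bayes fails with it. In our examples uniform convergence succeeds. Livni (2023) proves information lower bounds in convex optimization.

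The need for prior mass on accurate classifiers is emphasized by Picard-Weibel et al. (2025). Feldman & Xiao (2014) relate this mass to one-way communication, and separate it from the Littlestone dimension for an algebraic class. Brown et al. (2021) and Feldman et al. (2025) prove memorization lower bounds for cluster problems. Our use of strong data processing follows the latter, and our PAC-Bayes results for convolutional-like layers are close to their Gaussian example. The new point is that a convolutional network, with far fewer weights than pixels and with fast uniform convergence, can be just as hard for PAC-Bayes.

## 2 Preliminaries

Throughout, $C$ and $\kappa$ are large and small positive absolute constants that may change between lines. Logarithms are natural. For labels $y\in\{\pm1\}$, let $L_0(f)=\mathbb P(yf(x)\le0)$. Let $\hat L_\gamma(f)$ be the fraction of a sample $S$ of size $m$ on which $yf(x)\le\gamma$. Losses of a distribution over classifiers are defined by averaging.

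For a prior $\Pi$ and a posterior $Q$ on any measurable family of $\pm1$-valued classifiers, put
$$\mathcal B_S(Q,\Pi)=\hat L_0(Q)+\frac{KL(Q\|\Pi)}{m}.\tag{1}$$
The bounds of McAllester, Seeger and Catoni (see Alquier, 2024) are each at least $\kappa\min\{1,\mathcal B_S\}$. So are bounds that count bits, where $Q$ is a point mass. A union bound over several priors amounts to using their mixture. Perturbation bounds rest on the following lemma.

**Lemma 2.1** (Neyshabur et al., 2018). *With probability $1-\delta$, for all weights $w$ and random perturbations $u$ with $\mathbb P_u[\sup_x|f_{w+u}(x)-f_w(x)|<\gamma/4]\ge\frac12$,*
$$L_0(f_w)\le\hat L_\gamma(f_w)+4\sqrt{\frac{KL(w+u\|\Pi)+\log(6m/\delta)}{m-1}}.$$

Conditioning $w+u$ on the stability event gives a posterior $Q$ with $\hat L_0(Q)\le\hat L_\gamma(f_w)$ and $KL(Q\|\Pi)\le2KL(w+u\|\Pi)+2$. So this bound too is small only when (1) is small, and it suffices to study (1).

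**Networks.** Feature maps have $c$ channels on the grid $\mathbb Z_N^2$. A convolutional layer is
$$(Wz)_j(p)=\sum_{i\le c}\ \sum_{t\in\{0,\dots,q-1\}^2}W_{j,i,t}\,z_i(p+t).$$
In a convolutional-like layer the coefficients may also depend on $p$. With $\sigma$ the ReLU, a network of depth $d$ computes
$$f(x)=\frac1N\sum_p\big\langle v,\ \sigma(W_d\cdots\sigma(W_1x))(p)\big\rangle,\qquad\|v\|\le1,\quad\|W_i\|_2\le1 .$$
Call the two classes $\mathcal F_{\rm conv}\subset\mathcal F_{\rm like}$. Their members are 1-Lipschitz. The convolutional layers contain $P=dq^2c^2$ weights.

**Tasks.** The label is uniform. The first two input channels equal $y\mu+g$, where $g$ is standard Gaussian noise and $\|\mu\|\le N$. The remaining channels hold a fixed, known *background*, such as a texture or a positional code, with entries in $[0,2N^{16}]$. We identify a task with $\mu$ and suppress the background from the notation. Let $\mathcal T(\mathcal F)$ be the set of tasks for which some $f\in\mathcal F$ has $\mathbb E[yf(x)\mid y]\ge4\gamma$ for both labels. By Gaussian concentration, such an $f$ has $\mathbb E\hat L_\gamma(f)\le e^{-9\gamma^2/2}$.

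**Definition 2.1** (Sample sizes). Each of the following is the least $m$ for which the stated condition holds on every task in $\mathcal T(\mathcal F)$.

- $m_{\rm unif}(\mathcal F)$: we have $\mathbb E\sup_{f\in\mathcal F}\,(L_0(f)-\hat L_\gamma(f))\le\frac1{10}$.
- $m_{\rm PB}(\mathcal F)$: a single prior $\Pi$ and a single learning rule $S\mapsto Q_S$ give $\mathbb E\,\mathcal B_S(Q_S,\Pi)\le\frac1{10}$.
- $m_{\rm or}(\mathcal F)$: the same, except that an oracle may choose a different prior $\Pi_\mu$ for each task.

Priors may depend on the architecture, the background, $\gamma$ and $m$, and need not be supported on networks. For the best oracle prior, the expected KL term is the mutual information between sample and output.

Except where strided layers are discussed, we assume
$$\begin{gathered}d\ge4,\qquad q\ge2,\qquad dq\le N/2,\qquad c\ge C_0\log N,\qquad P\le N^2,\\ C_0\le\gamma^2\le\kappa_0\min\{P/\log^2N,\ N\},\end{gathered}\tag{2}$$
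where the absolute constants $C_0$ and $1/\kappa_0$ are sufficiently large. Our lower bounds use two properties of a family of tasks.

**Definition 2.2** (Spread and smooth families). Let $k\ge4$. A family $(\mu_\theta)$ with $\theta\sim\pi$ is *$k$-spread* if $\|\mu_\theta\|^2\le k-1$ and
$$\big(\mathbb E_\theta|\langle u,\mu_\theta\rangle|^k\big)^{1/k}\le\tfrac1{32}\quad\text{for every unit vector }u.$$
It is *$\Lambda$-smooth* if $\pi$ is a standard Gaussian conditioned on a convex set with nonempty interior, and $\theta\mapsto\mu_\theta$ is smooth and $\sqrt\Lambda$-Lipschitz.

Thus a fixed linear classifier is useful on only an exponentially small fraction of a spread family.

## 3 Layerwise Constructions

For each type of layer we now find a spread family that the architecture can classify. Proofs are in the Appendix.

### 3.1 Convolutional-Like Layers

**Theorem 3.1.** *For every background, $\mathcal T(\mathcal F_{\rm like})$ contains a $k$-spread, $\Lambda$-smooth family with $k\ge\kappa N^2/\gamma^2$ and $\Lambda\le C\gamma^2\log N/N^2$.*

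Here each pixel carries a two-dimensional signal with an independent phase. Unshared weights store the $N^2$ phases directly.

### 3.2 Convolutional Layers

**Theorem 3.2.** *There is a background for which $\mathcal T(\mathcal F_{\rm conv})$ contains a $k$-spread, $\Lambda$-smooth family with*
$$k\ge\kappa\min\Big\{\frac{P}{\log^2N},\frac{N^2}{\gamma^2}\Big\},\qquad\Lambda\le\frac{C\gamma^2\log^2N}{P}.$$

Shared weights cannot store all the phases, but they can generate them by filtering the background. We show that the generated phases behave like independent ones in all moments up to order $\kappa P/\log^2N$. The spread condition looks at no higher moments, so it cannot tell the two architectures apart.

### 3.3 Strided Linear Layers

Spread families also arise with no background and no nonlinearity. Let $N=q^d$, and take one-channel images $x=y\mu+g$. A stack of $d$ linear layers with $q\times q$ filters $v_i$ and stride $q$ computes $\langle v_1\otimes\dots\otimes v_d,x\rangle$. Let $\mathcal F_{\rm lin}$ be this class with $\|v_i\|\le1$. It has $P=dq^2$ weights.

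**Theorem 3.3.** *If $C_0\le\gamma^2\le\kappa_0q^2\gamma^{-2/d}$, then $\mathcal T(\mathcal F_{\rm lin})$ contains a $k$-spread family with $k\ge\kappa q^2\gamma^{-2/d}$.*

The margin enters only through its $d$-th root, so its effect vanishes at logarithmic depth.

## 4 Generalization Bounds

The spread condition concerns linear classifiers, while a prior may use any classifiers at all. The next lemma closes this gap. All the PAC-Bayes lower bounds depend on it, so we prove it here.

**Lemma 4.1.** *For a $k$-spread family and any measurable classifier $h$, the set of $\theta$ on which $L_0(h)\le\frac13$ has $\pi$-measure at most $e^{-k}$.*

*Proof.* Split the noise as $g=g'+g''$, with independent $\mathcal N(0,I/2)$ parts, and set $\tilde h(z)=\mathbb Eh(z+g'')$. Then $\nabla\tilde h(z)=2\,\mathbb E[h(z+g'')g'']$, so $\|\nabla\tilde h\|\le\sqrt2$. On the task $\mu$, the advantage $\alpha(\mu)=1-2L_0(h)$ equals
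$$\tfrac12\mathbb E\big[\tilde h(\mu+g')-\tilde h(-\mu+g')\big]=\tfrac12\int_{-1}^1\mathbb E\big[\langle\mu,\nabla\tilde h(g')\rangle\,\rho_{s\mu}(g')\big]ds,$$
where $\rho_v(z)=\exp(2\langle v,z\rangle-\|v\|^2)$ is the likelihood ratio of a shift by $v$.

The $L^{k/(k-1)}$ norm of $\rho_{s\mu}(g')$ is $\exp(s^2\|\mu\|^2/(k-1))\le e$. Hölder's inequality gives
$$|\alpha(\mu)|^k\le e^k\,\mathbb E_{g'}|\langle\mu,\nabla\tilde h(g')\rangle|^k .$$
The vector $\nabla\tilde h(g')$ no longer depends on the task. Averaging over $\theta$ first, we obtain $\mathbb E_\theta|\alpha(\mu_\theta)|^k\le(\sqrt2e/32)^k$. By Markov's inequality, $\pi(\alpha\ge\frac13)\le(3\sqrt2e/32)^k\le e^{-k}$. ∎

**Lemma 4.2.** *If $\mathcal T(\mathcal F)$ contains a $k$-spread family, then $m_{\rm PB}(\mathcal F)>k/4$. If the family is also $\Lambda$-smooth, then $m_{\rm or}(\mathcal F)\ge\sqrt{k/\Lambda}$.*

For the other side of the comparison, let $\ell_\gamma(t)=\min\{1,(1-t/\gamma)_+\}$. With uniform signs $\epsilon_i$, put $\hat R_S=\mathbb E_\epsilon\sup_{f\in\mathcal F}\frac1m\sum_i\epsilon_i\ell_\gamma(y_if(x_i))$. For every data distribution, with probability $1-\delta$, all $f\in\mathcal F$ satisfy
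$$L_0(f)\le\hat L_\gamma(f)+2\hat R_S+3\sqrt{\log(2/\delta)/(2m)}\tag{3}$$
(Mohri et al., 2018, Theorem 3.3). Like a PAC-Bayes bound, (3) is a function of the sample and assumes nothing about the data.

**Lemma 4.3.** *For $\mathcal F_{\rm conv}$ or $\mathcal F_{\rm lin}$, and every task,*
$$\mathbb E\hat R_S\le\sqrt{\frac2m}+C\sqrt{\frac{P\log N}{\gamma^2m}}+\frac1N .$$

Our main theorem combines these estimates with upper bounds on $m_{\rm PB}$ and $m_{\rm or}$.

**Theorem 4.4** (Optimal PAC-Bayes bounds). *Assume (2), and let $K=\min\{P,N^2/\gamma^2\}$. The upper bounds below hold for every background. The lower bounds hold for the background of Theorem 3.2.*

*(i) Uniform margin bounds:*
$$m_{\rm unif}(\mathcal F_{\rm conv})\le\frac{CP\log N}{\gamma^2},\qquad m_{\rm unif}(\mathcal F_{\rm like})\ge\frac{\kappa N^2}{\gamma^2}.$$

*(ii) Arbitrary fixed priors:*
$$\kappa\min\Big\{\frac P{\log^2N},\frac{N^2}{\gamma^2}\Big\}\le m_{\rm PB}(\mathcal F_{\rm conv})\le C\min\Big\{P\log N,\frac{N^2}{\gamma^2}\Big\},$$
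$$\frac{\kappa N^2}{\gamma^2}\le m_{\rm PB}(\mathcal F_{\rm like})\le\frac{CN^2}{\gamma^2}.$$

*(iii) Oracle priors:*
$$\frac{\kappa\sqrt{KP}}{\gamma\log^2N}\le m_{\rm or}(\mathcal F_{\rm conv})\le\frac{CP\log N}{\gamma},\qquad\frac{\kappa N^2}{\gamma^2\sqrt{\log N}}\le m_{\rm or}(\mathcal F_{\rm like})\le\frac{CN^2}{\gamma^2}.$$

The two terms in (ii) correspond to the two anomalies. For $P\le N^2/\gamma^2$, no prior improves on parameter counting by more than logarithms. For $P\ge N^2\log^2N/\gamma^2$, weight sharing improves the best PAC-Bayes bound by at most a constant factor.

## 5 Comparison of the Bounds

Take $d=4$, $q=3$, $c=\lceil\sqrt N\log N\rceil$ and $\gamma^2=\kappa_0N$. Then $P=\Theta(N\log^2N)$, and (2) holds for large $N$. Table 1 evaluates Theorem 4.4 in this case.

**Table 1:** Samples needed. $\tilde\Theta$ hides powers of $\log N$.

| | Convolutional | Convolutional-like |
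|---|---|---|
| Uniform margin bound | $O(\log^3N)$ | $\Omega(N)$ |
| Best PAC-Bayes bound, oracle prior | $\tilde\Theta(\sqrt N)$ | $\tilde\Theta(N)$ |
| Best PAC-Bayes bound, fixed prior | $\Theta(N)$ | $\Theta(N)$ |

Weight sharing gives an exponential gain in the first row, certified by (3), and no gain in the last.

For strided linear networks, take $d=\lceil\log q\rceil$ and $\gamma^2=\kappa_0e^{-2}q^2$. Theorem 3.3, Lemmas 4.2 and 4.3, and symmetrization give $m_{\rm PB}(\mathcal F_{\rm lin})=\Omega(P/\log P)$ and $m_{\rm unif}(\mathcal F_{\rm lin})=O(\log^3P)$. So the parameter-counting barrier does not depend on a designed background.

## 6 Discussion

On these tasks, no refinement of the prior, the posterior or the perturbation analysis lets PAC-Bayes use a large margin and weight sharing together.

The result is a worst case over tasks, and the equality in the last row of Table 1 uses a designed, noiseless background. The first row concerns guarantees for all large-margin networks, and particular algorithms may learn faster. We do not cover priors trained on part of the sample, which include test-set bounds, or inequalities that assume a concentrated loss. The two sides of (iii) do not match for convolutional networks when $P$ is much larger than $N^2/\gamma^2$.

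## 7 Appendix

We use the following standard facts, in which $\epsilon$ denotes independent uniform signs.

**(F1)** (Gaussian concentration.) If $F$ is $\ell$-Lipschitz and $g$ is standard Gaussian, then $\mathbb Ee^{t(F(g)-\mathbb EF(g))}\le e^{t^2\ell^2/2}$.

**(F2)** (Hanson–Wright; Vershynin, 2018.) If $0\preceq T\preceq\ell I$, then $\mathbb P(\epsilon^\top T\epsilon\le\frac12\operatorname{tr}T)\le2e^{-\kappa\operatorname{tr}T/\ell}$.

**(F3)** (Tropp, 2012.) For $n_1\times n_2$ matrices $F_j$, let $v=\max\{\|\sum F_jF_j^\top\|,\|\sum F_j^\top F_j\|\}$. Then $\mathbb P(\|\sum\epsilon_jF_j\|\ge t)\le(n_1+n_2)e^{-t^2/2v}$. Also, an $n_1\times n_2$ matrix of independent signs has norm at most $C(\sqrt{n_1}+\sqrt{n_2})$ with probability $0.9$ (Vershynin, 2018).

**(F4)** (Log-Sobolev inequality; Bobkov & Ledoux, 2000.) Write $\operatorname{Ent}G=\mathbb E[G\log(G/\mathbb EG)]$. For a standard Gaussian conditioned on a convex set with nonempty interior, and smooth $G>0$, we have $\operatorname{Ent}G\le\frac12\mathbb E[\|\nabla G\|^2/G]$.

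**(F5)** (Polyanskiy & Wu, 2024, Chapter 33.) Suppose $(U,V)$ has independent Gaussian coordinate pairs of correlation $\rho$, and $U\to V\to h$ is a Markov chain. Then $I(h;U)\le\rho^2I(h;V)$.

**(F6)** (Donsker–Varadhan.) $\log\mathbb E_\Pi e^F=\sup_Q\,(\mathbb E_QF-KL(Q\|\Pi))$.

The first two constructions are random Fourier features in the sense of Rahimi and Recht. Let $\Psi$ be an $n\times N^2$ matrix with unit columns $\psi_p$. Set $\lambda=256\gamma$ and $\omega=\sqrt{8\log N}$. For $\theta\in\mathbb R^n$ define
$$\phi_p=\omega\langle\theta,\psi_p\rangle,\qquad\mu_\theta(p)=\frac\lambda N(\cos\phi_p,\sin\phi_p).\tag{4}$$
Then $\|\mu_\theta\|=\lambda\le N$, and $\theta\mapsto\mu_\theta$ is Lipschitz with constant $\lambda\omega\|\Psi\|/N$.

**Lemma 7.1.** *Let $k$ be even, and suppose that*
$$\|\Psi w\|^2\ge\tfrac14|\operatorname{supp}w|\quad\text{for all integer vectors }w\text{ with }\|w\|_1\le k.\tag{5}$$
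*Then for standard Gaussian $\theta$ and every unit $u$, we have $(\mathbb E|\langle u,\mu_\theta\rangle|^k)^{1/k}\le C\lambda\sqrt k/N$.*

*Proof.* Write $\langle u,\mu_\theta\rangle=\frac\lambda NX$, where $X=\sum_pr_p\cos(\phi_p-\alpha_p)$, $r_p\ge0$ and $\sum r_p^2=1$. For $w$ as in (5),
$$\mathbb Ee^{i\langle w,\phi\rangle}=e^{-\omega^2\|\Psi w\|^2/2}\le N^{-|\operatorname{supp}w|}.$$
Consider a sequence $p_1,\dots,p_k$ in which exactly $s$ positions occur once. The product $\prod_j\cos(\phi_{p_j}-\alpha_{p_j})$ is an average of unimodular multiples of characters $e^{i\langle w,\phi\rangle}$. Each such $w$ has $\|w\|_1\le k$ and is nonzero at those $s$ positions. So the expectation of the product has modulus at most $N^{-s}$.

Let $Y_p$ be independent, equal to $2$ with probability $\frac13$ and to $-1$ otherwise. Then $\mathbb EY_p=0$ and $\mathbb EY_p^j\ge1$ for $j\ge2$. Hence $Z_p=Y_p+1/N$ has mean $1/N$ and all higher moments at least $1$. Comparing term by term gives $\mathbb EX^k\le\mathbb E(\sum r_pZ_p)^k$. Since $\sum r_p\le N$, Hoeffding's inequality bounds the $k$-th root of the right side by $1+C\sqrt k$. ∎

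### 7.1 Proof of Theorem 3.1

For any vectors $w_p\in\mathbb R^2$ of norm at most one, the class $\mathcal F_{\rm like}$ contains
$$f_w(x)=\frac1{2N}\sum_p\langle w_p,x(p)\rangle,\tag{6}$$
where $x(p)$ denotes the two signal channels. Indeed, the first layer computes $\sigma(\pm\langle w_p,x(p)\rangle)/\sqrt2$, the later layers copy these, and the readout is $(1,-1)/\sqrt2$.

Use (4) with $\Psi=I$ and standard Gaussian $\theta$. The choice $w_p=(\cos\phi_p,\sin\phi_p)$ has conditional margin $\lambda/2\ge4\gamma$, and (5) holds for every $k$. Let $k$ be the largest even integer below $\kappa N^2/\gamma^2$, with $\kappa$ small enough that Lemma 7.1 gives $\frac1{32}$. By (2), $\lambda^2\le k-1$. Finally, $\Lambda=\lambda^2\omega^2/N^2$. ∎

### 7.2 Proof of Theorem 3.2

Put $a=\lfloor c/4\rfloor$ and
$$\Omega=\{0,\dots,(d-3)(q-1)-1\}\times\{0,\dots,q-1\},\qquad n=a^2|\Omega|.$$
Then $\kappa P\le n\le P$. Draw independent signs $b_i(p)$ and $s_j(p)$ for $i,j\le a$ and $p\in\mathbb Z_N^2$. Define the unit vectors
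$$\bar b_p=\frac{(b_i(p+t))_{i\le a,\,t\in\Omega}}{\sqrt{a|\Omega|}},\qquad\bar s_p=\frac{(s_j(p))_{j\le a}}{\sqrt a},\qquad\psi_p=\bar s_p\otimes\bar b_p .$$

**Step 1: patches are nearly orthogonal.** Fix $p\ne p'$, and consider the multigraph with edges $\{p+t,p'+t\}$ for $t\in\Omega$. A cycle would place a whole orbit of translation by $p'-p$ inside $p+\Omega$. This is impossible, because a coset of a nontrivial subgroup of $\mathbb Z_N$ does not fit in $N/2$ consecutive residues.

The graph is therefore a forest, so the products $b_i(p+t)b_i(p'+t)$ are independent signs. Put $r_0=a|\Omega|/(10\log N)$. By Hoeffding's inequality, with probability at least $1-1/N$,
$$\langle\bar b_p,\bar b_{p'}\rangle^2\le1/r_0\quad\text{for all }p\ne p'.\tag{7}$$

**Step 2: condition (5) holds up to $k_0=\kappa_1n/\log^2N$.** Here $\kappa_1$ is a small absolute constant. Condition on $b$ satisfying (7), and let $B$ have columns $\bar b_p$. Fix an integer vector $w$ whose support $J$ has size $r\ge1$. Then
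$$\|\Psi w\|^2=\frac1a\sum_{j\le a}s_j^\top Ts_j,\qquad T=\operatorname{diag}(w)B^\top B\operatorname{diag}(w).$$
Put $\ell=\max\{1,r/r_0\}$. Obtain $T'\preceq T$ by replacing each eigenvalue $t$ with $\min\{t,\ell\}$.

The nonzero eigenvalues of $T$ are those of $B\operatorname{diag}(w)^2B^\top$. This matrix dominates $B_JB_J^\top$ because $w$ is integral. The Gram matrix $\Gamma=B_J^\top B_J$ has trace $r$, and (7) gives $\operatorname{tr}\Gamma^2\le r+r^2/r_0\le2r\ell$. Eigenvalue monotonicity and the inequality $\min\{t,\ell\}\ge t-t^2/(4\ell)$ now give $\operatorname{tr}T'\ge r/2$.

Apply (F2) to the direct sum of $a$ copies of $T'$:
$$\mathbb P_s\big(\|\Psi w\|^2<r/4\big)\le2\exp(-\kappa a\min\{r,r_0\}).$$
For $r\le k_0$ this is at most $2N^{-7r}$, provided $C_0$ is large and $\kappa_1$ is small. At most $(2k_0N^2)^r\le N^{5r}$ integer vectors have support size $r$ and $\|w\|_1\le k_0$. Summing over $r$, condition (5) holds for all $k\le k_0$ with probability $1-O(N^{-2})$.

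**Step 3: the spectral norm.** Given $s$, write $\Psi=\sum_{i,u}b_i(u)F_{i,u}$. Column $p$ of $F_{i,u}$ is $\bar s_p\otimes e_{i,u-p}/\sqrt{a|\Omega|}$ if $u-p\in\Omega$, and zero otherwise. Direct computation gives
$$\sum F_{i,u}^\top F_{i,u}=I,\qquad\sum F_{i,u}F_{i,u}^\top=\frac1{a|\Omega|}\Big(\sum_p\bar s_p\bar s_p^\top\Big)\otimes I .$$
By (F3), $\|\sum_p\bar s_p\bar s_p^\top\|\le CN^2/a$ with probability $0.9$. Since $n\le N^2$, the first part of (F3) then gives $\|\Psi\|^2\le CN^2\log N/n$ with overall probability at least $0.8$. Fix signs for which Steps 1–3 all succeed.

**Step 4: the family.** Let $\pi$ be the standard Gaussian conditioned on the convex set
$$\Theta=\{\theta:\ \|\theta\|\le2\sqrt n,\ \max_p|\phi_p|\le8\log N\}.$$
This set has Gaussian measure at least $\frac34-2N^{-2}\ge\frac12$, so conditioning changes the bound of Lemma 7.1 by at most a factor $2$. Let $k$ be the largest even integer below $\min\{k_0,\kappa N^2/\gamma^2\}$. By (2), $\lambda^2\le k-1$. The family (4) is therefore $k$-spread. By Step 3 it is $\Lambda$-smooth with $\Lambda\le C\gamma^2\log^2N/P$.

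**Step 5: a network for each $\theta\in\Theta$.** We first ignore the norm constraints. Use the nonnegative background channels $1$, $1+b_i$ and $1+s_j$. We have
$$\phi_p=\sum_js_j(p)z_j(p),\qquad z_j(p)=\frac\omega{\sqrt n}\sum_{i\le a,\,t\in\Omega}\theta_{j,i,t}\,b_i(p+t).$$
All partial sums of $z_j(p)$ are bounded in modulus by $M=2\omega\sqrt n$.

The first layer computes $\sigma(\pm x_1)$ and $\sigma(\pm x_2)$ from the signal channels. These four channels and the constant channel are copied through layer $d-1$. In parallel, the layers do the following.

- Each of layers $1,\dots,d-3$ copies the channels $1+s_j$ and shifts the channels $1+b_i$ by $(q-1,0)$. It also adds the next $(q-1)\times q$ block of $\Omega$ to $a$ accumulators that start at $M$. The accumulators stay nonnegative and finish at $M+z_j$.
- Layer $d-2$ computes $\sigma(\pm(z_j+Ms_j))$. The two values sum to $M+s_jz_j$, so $\phi$ is a linear function of this layer.
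- Layer $d-1$ computes $\sigma(\phi-j\pi/2)$ for integers $|j|\le6\log N$. Let $\tau_1,\tau_2$ be the piecewise linear interpolants of $2\cos$ and $2\sin$ at the multiples of $\pi/2$. Since $|\phi|\le8\log N$, both $\tau_1(\phi)$ and $\tau_2(\phi)$ are linear functions of this layer.
- Layer $d$ computes the eight values $\sigma(\pm x_e\pm\tau_e(\phi))$ for $e=1,2$.

By (2), every layer fits in $c$ channels. Let $[x]_t$ denote $x$ clipped to $[-t,t]$. Since $\frac12(|x+\tau|-|x-\tau|)=\operatorname{sign}(\tau)[x]_{|\tau|}$, a readout of norm $\sqrt2$ gives
$$\tilde f(x)=\frac1N\sum_{p,e}\operatorname{sign}(\tau_e(\phi_p))\,[x_e(p)]_{|\tau_e(\phi_p)|}.$$

The signs of $\tau_1,\tau_2$ are those of $\cos,\sin$. Hence, for scalar standard Gaussian $\xi$,
$$\mathbb E[y\tilde f\mid y]=\frac1N\sum_{p,e}\mathbb E\big[\,|\mu_e(p)|+\xi\,\big]_{|\tau_e(\phi_p)|},$$
and all terms are nonnegative. At each $p$, some $e$ has $\lambda/(\sqrt2N)\le|\mu_e(p)|\le1$ and $|\tau_e(\phi_p)|\ge1$. For $t\ge1$ and $u\in[0,1]$, the derivative of $u\mapsto\mathbb E[u+\xi]_t$ is at least $\mathbb P(-2\le\xi\le0)>0.47$. Thus $\mathbb E[y\tilde f\mid y]\ge\lambda/4$.

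**Step 6: normalization.** Assign each channel a level:

- level 4 to the background and its copies;
- level 3 to the accumulators;
- levels 2 and 1 to the new units of layers $d-2$ and $d-1$, respectively;
- level 0 to the signal channels and layer $d$.

Weights between different levels always lead to a lower level. In each layer, the absolute values of these filter coefficients sum to at most $CaM\log N\le N^3$.

Multiply every channel of level $l$ by $N^{4l}$ and adjust the weights to match. By homogeneity of the ReLU, $\tilde f$ is unchanged. The background now lies in $[0,2N^{16}]$ and does not depend on $\theta$. The weights between levels now have operator norm at most $1/N\le1/d$ in each layer.

The weights within levels have norm $\sqrt2$ in layer 1, norm $\sqrt8$ in layer $d$, and norm $1$ elsewhere. Including the readout, the product of all norms is at most $4\sqrt2\,e<16$. After rebalancing the layers, $\tilde f/16\in\mathcal F_{\rm conv}$. Its conditional margin is at least $\lambda/64=4\gamma$. ∎

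### 7.3 Proof of Theorem 3.3

Let $\mu_\theta=4\gamma\,\theta_1\otimes\dots\otimes\theta_d$, with independent uniform unit vectors $\theta_i\in\mathbb R^{q^2}$. This is the spiked tensor model. The filters $v_i=\theta_i$ have conditional margin $4\gamma$.

For even $k$ and a fixed vector $z$, we have $\|\langle z,\theta_i\rangle\|_{L^k}\le\sqrt k\,\|z\|/q$. For a random vector $z$, Minkowski's inequality gives $\big\|\,\|z\|\,\big\|_{L^k}^2\le\sum_j\|z_j\|_{L^k}^2$. Apply these two bounds one factor at a time. For every unit tensor $u$,
$$\|\langle u,\mu_\theta\rangle\|_{L^k}\le4\gamma\,(k/q^2)^{d/2}.$$
This is at most $\frac1{32}$ when $k$ is the largest even integer below $2^{-14}q^2\gamma^{-2/d}$. The hypothesis ensures $16\gamma^2\le k-1$. ∎

### 7.4 Proof of Lemma 4.2

For a fixed classifier and task,
$$\mathbb E_Se^{-m\hat L_0(h)}=\big(1-(1-e^{-1})L_0(h)\big)^m.\tag{8}$$

**Fixed priors.** Let $Z=\mathbb E_{h\sim\Pi}e^{-m\hat L_0(h)}$. By (F6), $\inf_Q\mathcal B_S(Q,\Pi)=-\frac1m\log Z$. For $m\le k/4$, Lemma 4.1 and (8) give
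$$\mathbb E_{\theta,S}Z\le e^{-k}+0.79^m\le0.02^m+0.79^m\le e^{-m/5}.$$
By Jensen's inequality, $\mathbb E_{\theta,S}\inf_Q\mathcal B_S\ge\frac15$. So some task violates the requirement of Definition 2.1.

**Oracle priors.** Suppose that $\mathbb E\,\mathcal B_S(Q_S,\Pi_\mu)\le\frac1{10}$ on every task. Draw $\theta$, then $S$, then $h\sim Q_S$. Since $I(h;S\mid\theta)$ is at most the expected KL term,
$$I(h;S\mid\theta)\le m/10.\tag{9}$$

By (8), $\exp(m[(1-e^{-1})L_0(h)-\hat L_0(h)])$ has mean at most $1$ for each fixed $h$. So (F6) and Jensen's inequality give $(1-e^{-1})\mathbb EL_0(h)\le\frac1{10}$. Hence $L_0(h)\le\frac13$ with probability at least $\frac12$. If $h$ and $\theta$ were independent, Lemma 4.1 would bound this probability by $e^{-k}$. Data processing gives
$$I(h;\theta)\ge k/2-\log2\ge k/4.\tag{10}$$

It remains to prove
$$I(h;\theta)\le m\Lambda\,I(h;S\mid\theta),\tag{11}$$
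since (9)–(11) imply $m^2\ge k/\Lambda$. The argument is in the spirit of Chen et al. (2022). Mutual information is a supremum over finite quantizations, so we may assume that $h$ takes finitely many values.

The sample is equivalent to the labels together with $z_i=y_ix_i\sim\mathcal N(\mu_\theta,I)$, which are independent of the labels. Fix a value of $h$ with positive probability. Let $F(S)$ be its conditional probability, and let $G(\theta)=\mathbb E[F\mid\theta]$. The gradient of $G$ with respect to $\mu$ is $\mathbb E[F\sum_i(z_i-\mu)\mid\theta]$.

For a unit vector $u$, the variable $\zeta=\langle u,\sum_i(z_i-\mu)\rangle$ is $\mathcal N(0,m)$. Apply (F6) to $t\zeta$ and the law tilted by $F/G$, and optimize over $t$. This gives
$$\mathbb E[F\zeta\mid\theta]^2\le2m\,G\operatorname{Ent}(F\mid\theta).$$
By the chain rule, $\|\nabla_\theta G\|^2/G\le2m\Lambda\operatorname{Ent}(F\mid\theta)$. Then (F4) gives $\operatorname{Ent}_\pi G\le m\Lambda\,\mathbb E_\theta\operatorname{Ent}(F\mid\theta)$. Summing over the values of $h$ gives (11). ∎

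### 7.5 Proof of Lemma 4.3

We combine the covering argument of Long & Sedghi (2020) with concentration, as in Bubeck & Sellke (2021).

Changing one layer by $\eta$ in operator norm changes $f(x)$ by at most $\eta\|x\|$. The unit ball of an $r$-dimensional normed space has an $\eta$-net of size $(3/\eta)^r$. Take $\eta=N^{-19}/(d+1)$ for every layer and for the readout. This gives a finite subclass $\mathcal F'$ with
$$\log|\mathcal F'|\le H:=CP\log N,$$
which approximates every $f$ within $N^{-19}\|x\|$. Since $\mathbb E\|x\|\le N^{18}$, passing to $\mathcal F'$ costs at most $1/N$.

Write $\ell_\gamma(yf(x))=\bar\ell_f(y)+\Delta_f(x,y)$, where $\bar\ell_f(y)\in[0,1]$ is the conditional mean. The first part contributes at most
$$\frac1m\mathbb E\Big(\Big|\sum_{y_i=1}\epsilon_i\Big|+\Big|\sum_{y_i=-1}\epsilon_i\Big|\Big)\le\sqrt{2/m}.$$
Given the labels and signs, $\frac1m\sum_i\epsilon_i\Delta_f(x_i,y_i)$ is a centered function of the noise with Lipschitz constant $1/(\gamma\sqrt m)$. By (F1), its expected maximum over $\mathcal F'$ is at most $\sqrt{2H/(\gamma^2m)}$. ∎

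### 7.6 Proof of Theorem 4.4

The lower bounds in (ii) and (iii) follow from Theorems 3.1 and 3.2 and Lemma 4.2. The upper bound in (i) follows from Lemma 4.3 and the symmetrization inequality $\mathbb E\sup_f(L_0-\hat L_\gamma)\le2\,\mathbb E\hat R_S$. Four estimates remain.

**Overfitting without weight sharing.** Fix any task, and let $m\le N^2/(30\gamma^2)$. Use (6) on the first channel, with $w_p=\operatorname{sign}\sum_iy_ig_i(p)$. The signs $w_p$ are independent and uniform, so $\mathbb EL_0(f_w)=\frac12$. On a training point,
$$2y_if_w(x_i)=\frac{\langle w,\mu\rangle}N+\frac1N\sum_pw_py_ig_i(p).$$
The mean is $N\sqrt{2/(\pi m)}\ge4\gamma$, and each of the two terms has variance at most $1$. Chebyshev's inequality gives $\mathbb E\hat L_\gamma(f_w)\le\gamma^{-2}\le\frac14$. The expected gap is at least $\frac14$, which proves the lower bound in (i).

**Parameter counting.** Let $\Pi$ be uniform on $\mathcal F'$, and let $Q_S$ be a point mass at an empirical risk minimizer. On a task in $\mathcal T(\mathcal F_{\rm conv})$, some member of $\mathcal F'$ has both conditional margins at least $3\gamma$. So $\mathbb E\,\mathcal B_S\le e^{-9\gamma^2/2}+H/m$, and $m_{\rm PB}(\mathcal F_{\rm conv})\le CP\log N$.

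**The linear margin bound.** This is the classical Gaussian construction of Langford and Shawe-Taylor. Networks are 1-Lipschitz, so every task in $\mathcal T(\mathcal F_{\rm like})$ has $\|\mu\|\ge4\gamma$. On linear classifiers of the signal channels, take $\Pi=\mathcal N(0,I)$ and $Q_\mu=\mathcal N(t\mu/\|\mu\|,I)$, with $t=3N/\gamma$.

Under $Q_\mu$, the score $y\langle w,x\rangle$ has mean $t\|\mu\|$ and variance $\|\mu\|^2+t^2+2N^2$. Chebyshev's inequality gives $L_0(Q_\mu)\le\frac1{20}$. Also $KL(Q_\mu\|\Pi)=t^2/2$. The posterior that minimizes $\mathcal B_S$ depends only on $S$ and does at least as well as $Q_\mu$. Hence $m_{\rm or}\le m_{\rm PB}\le CN^2/\gamma^2$ for both architectures.

**The oracle upper bound.** Let $m\ge m_0=\lceil CH/\gamma^2\rceil$. The learner computes $U=\frac1m\sum_iy_ix_i$ on the signal channels. It adds independent $\mathcal N(0,(\frac1{m_0}-\frac1m)I)$ noise to obtain $V$. With fresh standard Gaussians $\xi_1,\dots,\xi_{m_0}$ of average $\bar\xi$, it forms $z_i=V+\xi_i-\bar\xi$. These are independent $\mathcal N(\mu,I)$ vectors. The learner outputs the $\hat f\in\mathcal F'$ that maximizes
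$$\min_{y=\pm1}\ \frac1{m_0}\sum_iyf(yz_i).$$

By (F1) and a union bound, with probability $0.99$ all these averages are within $\gamma$ of their means. On that event, both conditional margins of $\hat f$ are at least $\gamma$. So $\mathbb EL_0(\hat f)\le0.01+e^{-\gamma^2/2}\le\frac1{50}$.

Let $\Pi_\mu$ be the law of $\hat f$ on the task $\mu$. The expected KL term is then $I(\hat f;S)=I(\hat f;U)$. The coordinates of $U$ and $V$ have squared correlation $m_0/m$, so (F5) gives $I(\hat f;S)\le m_0H/m$. Xu & Raginsky (2017) show that $\mathbb E\hat L_0(\hat f)\le\mathbb EL_0(\hat f)+\sqrt{I(\hat f;S)/(2m)}$. Therefore
$$\mathbb E\,\mathcal B_S\le\frac1{50}+\sqrt{\frac{m_0H}{2m^2}}+\frac{m_0H}{m^2}.$$
This is at most $\frac1{10}$ once $m\ge CH/\gamma$, which completes (iii). ∎
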